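# Surface melting on the Nishimori line: a logarithmic front in the spherical Kac $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Nishimori line, a mean-field glass between the Kauzmann temperature $T_K$ and the mode-coupling temperature $T_{\rm MCT}$ is equivalent to a superheated ferromagnet. Superheated solids melt from their surface. We ask whether this one does, and how fast. We treat the Langevin dynamics of the spherical $p$-spin model with Kac interactions and $p\ge3$, taking the mean-field limit before the long-time limit. We prove that a flat free surface melts the system at every $T_K<T<T_{\rm MCT}$, but that the melt reaches only a depth of order $\log t$. The same holds around a large enough spherical cavity. For the flat surface, the coefficient of $\log t$ is of order $(T_{\rm MCT}-T)^{-1/4}$ near the spinodal, and is asymptotic to an explicit constant times $\sqrt{T-T_K}$ near $T_K$. The growth rate of the relaxation time with depth thus diverges at $T_K$, although the dynamics contains no activated process.

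---

Krzakala and Zdeborová [1], building on the gauge theory of Nishimori and Ozeki [2], showed that equilibrium glassy relaxation can be read as the melting of an ordered state. In their dictionary $T_K$ is the melting point and $T_{\rm MCT}$ is the spinodal. Between the two, the ordered state is a superheated solid, which in mean field lives forever. Real solids, however, are hard to superheat, because the liquid enters through the surface. Does the same happen on the Nishimori line? If so, how fast does the melt advance?

The nearest solved problems suggest a constant speed. In a chain of Curie–Weiss models, the stable phase invades the metastable one at a speed proportional, near coexistence, to the free energy difference [3]. Fronts of constant speed are also seen in simulations of stable glasses after a temperature jump [4]. On the static side, spatial coupling moves the dynamical threshold of the cavity equations down to the condensation threshold [5], but those equations do not describe physical time. The Kac $p$-spin model has been studied with frozen boundaries [6], and mode-coupling theory with weak inhomogeneous fields [7]. Stevenson and Wolynes [8] treated a free surface by activated droplet arguments. To our knowledge, the motion of a melting front in the stationary mean-field dynamics below $T_{\rm MCT}$ has not been determined.

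We show that in the spherical Kac model the front does advance, but linearly in $\log t$, and we compute its coefficient near $T_K$. The coefficient is proportional to the square root of the driving force, which here is the configurational entropy.

Section I defines the model and states the result. Section II derives the equation of the melting process. Section III shows that the front is at most logarithmic, and Section IV that it is at least logarithmic. Section V treats the two ends of the temperature range, and we close with a discussion.

## I. A superheated glass with a free surface

### A. The model

Fix $p\ge3$ and $d\ge1$, and put
$$k=p-1,\qquad a=p\beta^2/2,\qquad \beta=1/T .$$
Let $w$ be a smooth radial probability density on $\mathbb R^d$, positive exactly on the open unit ball. Let $\bar w$ be its one-dimensional marginal.

The system occupies $D=\{x:r(x)>0\}$, where the depth $r$ is one of the following:

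- $r(x)=|x|-R$, for a cavity of radius $R\ge4$;
- $r(x)=x_1$, for a flat surface, which we denote by $R=\infty$.

Divide space into cubic cells of side $h$, centred at the points $hj$ with $j\in\mathbb Z^d$, and let $w_j$ be the integral of $w$ over cell $j$. Each cell with $hj\in D$ and $|hj|<L$ carries $N$ real spins whose squares sum to $N$. The other cells are empty. Writing $j(i)$ for the cell of spin $i$, the Hamiltonian is
$$
\mathcal H=-\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}S_{i_1}\cdots S_{i_p},\qquad
\sigma^2_{i_1\dots i_p}=\frac1{2N^{p-1}}\sum_{l\in\mathbb Z^d}w_{l-j(i_1)}\cdots w_{l-j(i_p)} .
$$
The couplings are independent Gaussians with variance $\sigma^2$ and mean $\beta\sigma^2$, which is the Nishimori condition.

We start from the ordered configuration $\mathbf 1=(1,\dots,1)$ and run the Langevin dynamics on the product of spheres, with generator $\mathcal L=\Delta-\beta\nabla\mathcal H\cdot\nabla$. Let $m_j(t)$ be the magnetization of cell $j$.

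**Proposition 1.** *As $N\to\infty$, $m_j(t)$ converges in $L^2$ to a deterministic limit. As $h\to0$ and $L\to\infty$, this limit, in the cell containing $x\in D$, converges to the unique $[0,1]$-valued solution of*
$$
\partial_tC(x,t)+C(x,t)+\int_0^tM(x,t-s)\,\partial_sC(x,s)\,ds=0,\qquad M=a\,w*(w*C)^k . \tag{1}
$$
*Here $C(x,0)=1$ on $D$, and $C=0$ outside $D$. Each $C(x,\cdot)$ is completely monotone.*

As in [1], $C$ is both the melting curve and the equilibrium autocorrelation on the Nishimori line.

### B. The bulk phases

Define
$$
U(q)=-q-\log(1-q)-\frac apq^p,\qquad G(q)=\frac{aq^k}{1+aq^k}.
$$
The function $U/2$ is the Franz–Parisi potential, and $G(q)-q$ has the sign of $-U'(q)$.

The temperature $T_{\rm MCT}$ is defined by $a\max_{[0,1]}q^{k-1}(1-q)=1$. Below it, $G$ has three fixed points $0<q_u<q_*$, and $G(q)>q$ exactly on $(q_u,q_*)$. The plateau $q_*$ increases with $a$, and $U''(q_*)>0$.

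The configurational entropy $\Sigma=U(q_*)/2$ satisfies $d\Sigma/da=-q_*^p/(2p)$. Its zero defines $T_K$, and we write $a_K$ and $q_K$ for the corresponding values of $a$ and $q_*$.

At $T_K$ the two phases coexist across a flat interface. This is an increasing function $Q$ on $\mathbb R$, with limits $0$ and $q_K$, such that
$$
\frac Q{1-Q}=a_K\,\bar w*P^k,\qquad P=\bar w*Q . \tag{2}
$$
Lemma 3 below constructs one. Fix any such $Q$ and set $I=\int P^{p-3}(P')^3\,dy$.

### C. The law of the front

For $T<T_{\rm MCT}$ we locate the front between two coefficients, the limits being taken as $t\to\infty$:
$$
u_-=\sup\Big\{u>0:\sup_{r(x)\le u\log t}C(x,t)\to0\Big\},\qquad
u_+=\inf\Big\{u>0:\sup_{r(x)\ge u\log t}|C(x,t)-q_*|\to0\Big\}.
$$
We set $u_-=0$ if the first set is empty.

**Theorem.** *The solution of (1) has the following properties.*

1. *For every $T_K<T<T_{\rm MCT}$ there is $R_0<\infty$ such that $0<u_-\le u_+<\infty$ for all $R\in[R_0,\infty]$.*
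2. *As $T\downarrow T_K$ with $R\Sigma\to\infty$, and in particular for the flat surface,*
$$
u_\pm=(1+o(1))\,\frac{4\sqrt3\,T_K}{\pi}\sqrt{\frac{\Sigma(T)}{p(p-1)(p-2)\,I}}\ . \tag{3}
$$
3. *For the flat surface, as $T\uparrow T_{\rm MCT}$, both $u_\pm$ lie between two positive constants times $(T_{\rm MCT}-T)^{-1/4}$.*
4. *For the flat surface, $u_+=0$ whenever $T\le T_K$.*

Define the local relaxation time by $C(x,t_{\rm rel})=q_*/2$. In the setting of part 1, all limit points of $(\log t_{\rm rel})/r$ as $r\to\infty$ lie in $[1/u_+,1/u_-]$. Since $\Sigma$ vanishes linearly at $T_K$, eq. (3) gives $\log t_{\rm rel}\approx{\rm const}\cdot r/\sqrt{T-T_K}$, where $r\to\infty$ first.

## II. When melting obeys a mode-coupling equation

Equations of type (1) are classical for a single cell [9]. We prove Proposition 1 directly, since the gauge symmetry makes the derivation short. Constants in this section may depend on $h$, $L$ and a fixed time horizon, but not on $N$.

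### A. The gauge transformation

Let $q_j(S,S')$ be the overlap in cell $j$, and let $V(S)$ be the vector with entries $\beta\sigma_{i_1\dots i_p}S_{i_1}\cdots S_{i_p}$. Then, with $W$ a standard Gaussian vector,
$$
-\beta\mathcal H(S)=W\cdot V(S)+V(\mathbf 1)\cdot V(S),
$$
$$
V(S)\cdot V(S')=N\xi(q(S,S')),\qquad \xi(q)=\frac{\beta^2}2\sum_l\Big(\sum_jw_{l-j}q_j\Big)^p .
$$

Replace $\mathbf 1$, in both the Hamiltonian and the initial condition, by a uniformly random configuration $S_0$. This amounts to rotating spins and couplings within each cell, and these rotations preserve the law of $W$. Since $|V|$ is constant, Bayes' rule shows that the law of $S_0$ given $W+V(S_0)$ is the Gibbs measure.

Rotation-invariant quantities therefore have the law that they have in a stationary reversible process. With $c_j(t)=\mathbb E\,m_j(t)$, we obtain for all $s,t\ge0$
$$
\mathbb E\,q_j(S_t,S_s)=c_j(|t-s|),\qquad \mathbb E\,[\mathcal Lq_j(S_t,\cdot)](S_s)=c_j'(|t-s|). \tag{4}
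$$
By the spectral theorem, $c_j$ is completely monotone. We now return to $S_0=\mathbf 1$.

### B. Self-averaging of the overlaps

Let $K=K(W)$ be the larger of $\sup\|{\rm Hess}\,\beta\mathcal H\|$ and $N^{-1/2}\sup|\nabla\beta\mathcal H|$. The injective norm of a Gaussian $p$-tensor of dimension $O(N)$, with independent centred entries of bounded variance, has mean $O(\sqrt N)$ and Gaussian concentration. Hence every exponential moment of $K$ is bounded uniformly in $N$.

The spheres have nonnegative curvature, so the Bakry–Émery estimate [10] gives $|\nabla e^{t\mathcal L}f|\le e^{Kt}\sup|\nabla f|$. Take $f=q_j(\mathbf 1,\cdot)$, for which $|\nabla f|\le N^{-1/2}$. Then
$$
{\rm Var}(m_j(t)\mid W)=2\int_0^te^{s\mathcal L}|\nabla e^{(t-s)\mathcal L}f|^2(\mathbf 1)\,ds\le 2te^{2Kt}/N .
$$

For a unit vector $n$ in the space of couplings, and any smooth $f$, Duhamel's formula reads
$$
n\cdot\nabla_W\,e^{t\mathcal L}f=\int_0^te^{s\mathcal L}\big[\nabla(n\cdot V)\cdot\nabla e^{(t-s)\mathcal L}f\big]ds . \tag{5}
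$$
Differentiating $V(S)\cdot V(S')=N\xi$ once in each argument shows that $|\nabla(n\cdot V)|^2\le\max_j\partial_j\xi(1)\le a$. The Gaussian Poincaré inequality now gives ${\rm Var}\,m_j(t)=O(1/N)$. By stationarity, the same bound holds for every overlap $q_j(S_t,S_s)$.

### C. Closing the equation

Fix $j$ and $t$. Let $F$ be the derivative of $V$ at $S_t$ along the tangent vector $\nabla q_j(\mathbf 1,\cdot)$. Treating $F$ as frozen, put
$$
\Gamma(S)=F\cdot V(S)=\partial_j\xi(q(S_t,S))\,\big[q_j(S_0,S)-m_j(t)\,q_j(S_t,S)\big].
$$
Then $\Gamma(S_t)=0$, and
$$
c_j'(t)=-(1-1/N)\,c_j(t)+\mathbb E\,\Gamma(S_0)+\mathbb E\,W\cdot F .
$$

By Itô's formula, the right side of (5) is half the covariance of $f(S_t)$ with the martingale part of $n\cdot V(S_t)$. Gaussian integration by parts therefore gives
$$
\mathbb E\,W\cdot F=\tfrac12\,\mathbb E\Big[\Gamma(S_t)-\Gamma(S_0)-\int_0^t(\mathcal L\Gamma)(S_s)\,ds\Big].
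$$

Apply the chain rule to $\mathcal L\Gamma$. The second-order terms are $O(1/N)$. Each first-order term is a polynomial in overlaps, multiplied by $\mathcal L$ applied to one overlap. The latter factor is at most $1+K$ in absolute value, so the polynomial can be evaluated at the mean overlaps, with error $O(N^{-1/2})$.

Write $c=c_j$ and $M(t)=\partial_j\xi\big((c_l(t))_l\big)$. By (4), up to that error,
$$
\mathbb E(\mathcal L\Gamma)(S_s)=M'(t-s)c(s)+M(t-s)c'(s)-c(t)(Mc)'(t-s).
$$
The integral over $[0,t]$ is $M(t)(1-c(t)^2)+2\int_0^tM(t-s)c'(s)\,ds$. The first of these two terms cancels $\mathbb E\,\Gamma(S_0)$. We obtain (1) with discrete convolutions, or, after integration,
$$
c(t)=1-\int_0^t\big[c(s)+M(t-s)(c(s)-1)\big]ds+O(N^{-1/2}).
$$
Gronwall's lemma gives convergence as $N\to\infty$.

Regard the limit as a step function of $x$. On $[0,1]$-valued profiles, the map $C\mapsto M$ is Lipschitz for the norm $\int e^{-|x|}|\cdot|\,dx$. Discretizing the convolutions changes $M$ by $O(h)$, and the indicator of the occupied cells converges to that of $D$ in this norm. Gronwall's lemma gives convergence to a unique solution as $h\to0$ and $L\to\infty$.

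The kernels $M$ then converge pointwise, and one more use of Gronwall's lemma gives convergence at each $x\in D$. Complete monotonicity passes to pointwise limits. ∎

## III. Why the melt cannot grow at constant speed

Let $\tau,\tau'$ be independent exponential variables of mean one. Write
$$
\langle F\rangle_z=z\int_0^\infty e^{-zt}F(t)\,dt=\mathbb E\,F(\tau/z),\qquad \varphi(x,z)=\langle C(x,\cdot)\rangle_z .
$$
The Laplace transform of (1) is
$$
\frac\varphi{1-\varphi}=z+a\,w*\big\langle(w*C)^k\big\rangle_z\quad\text{on }D. \tag{6}
$$
Two applications of Jensen's inequality give
$$
\varphi\ge G(w*w*\varphi)\quad\text{on }D. \tag{7}
$$

Since $C$ is nonnegative and nonincreasing in time, $\varphi$ is nondecreasing in $z$, the ratio $\varphi/z$ is nonincreasing, and
$$
C(x,t)-e^{-zt}\le\varphi(x,z)\le C(x,t)+zt . \tag{8}
$$
Choosing $z=(\log t)/t$ or $z=1/(t\log t)$ transfers bounds from $\varphi$ to $C$, with $\log(1/z)\sim\log t$. We therefore work with
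$$
\overline s(v)=\limsup_{z\to0}\sup_{r(x)\le v\log(1/z)}\varphi,\qquad
\underline s(v)=\liminf_{z\to0}\inf_{r(x)\ge v\log(1/z)}\varphi .
$$

**Lemma 2.** *Let $T<T_{\rm MCT}$.*

*(a) $\overline s(\infty)\le q_*$.*

*(b) If $\overline s(v)<q_u$, then $u_-\ge v$.*

*(c) If $\underline s(v)>q_u$, then $u_+\le v$.*

*(d) $u_+<\infty$, and $\liminf_{r(x)\to\infty}\varphi(x,z)\ge q_*$ for every $z>0$.*

*Proof.* Let $v'<v''<v$, or let all three be infinite. By (8), $C\le\overline s(v)+o(1)$ on $\{r\le v''\log t\}$. With probability $1-o(1)$, the time $t=\tau/z$ exceeds $1/(z\log(1/z))$. At such times this region contains all points within distance $2$ of $\{r\le v'\log(1/z)\}$. Hence (6) gives
$$
\overline s(v')\le G(\overline s(v)).
$$
For $v=\infty$ this proves (a). If $\overline s(v)<q_u$, iterating through intermediate values gives $\overline s(v')=0$ for every $v'<v$, which proves (b).

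Each use of (7) improves a lower bound $\theta$ to $G(\theta)$, at the price of $2$ in depth. For $\theta\in(q_u,q_*)$ the iterates tend to $q_*$. Together with (a), this proves (c).

For (d), fix $\theta\in(q_u,q_*)$ and let $\kappa=G(\theta)/\theta>1$. Suppose that $\varphi(\cdot,z)\ge G(\theta)$ at depths greater than some $X\ge0$. Because $\varphi/z$ is nonincreasing, $\varphi(\cdot,z/\kappa)\ge\theta$ there. By (7), $\varphi(\cdot,z/\kappa)\ge G(\theta)$ at depths greater than $X+2$.

The induction starts with $X=0$ at large $z$, since $\varphi\ge z/(1+z)$ on $D$. Part (c) then gives $u_+\le2/\log\kappa$, and iterating (7) gives the last claim. ∎

The mechanism is simple. Multiplying the time by $\kappa$ costs at most a factor $\kappa$ in $\varphi$, and the stability of the plateau repairs this loss everywhere except in a layer of fixed width.

## IV. Why the melt does grow

We compare $C$ with trial fronts, in the spirit of the barrier method for bistable equations [11]. The comparison is made between Laplace transforms, where complete monotonicity provides an order. This property has long been used in mode-coupling theory [12].

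### A. The interface at coexistence

Standing interfaces of this kind are known for coupled recursions and nonlocal energies [13]. We include a proof by minimization over monotone profiles.

**Lemma 3.** *Equation (2) has a nondecreasing solution with limits $0$ and $q_K$. Any such solution satisfies $Q>0$ and $Q'>0$, and all its derivatives are bounded and vanish at $\pm\infty$.*

*Proof.* Put $\omega(q)=-q-\log(1-q)$ and $f(q)=a_Kq^p/p$. Let $f^*$ be the Legendre transform of $f$ on $[0,\infty)$. On the rectangle $[0,q_K]\times[0,f'(q_K)]$, Young's inequality gives
$$
e(q,Y):=\omega(q)+f^*(Y)-qY\ge U(q)\ge0 .
$$
The function $e$ vanishes only at the two corners $(0,0)$ and $(q_K,f'(q_K))$.

Minimize $\iint\bar w(y-y')\,e(Q(y),Y(y'))\,dy\,dy'$ over pairs of nondecreasing functions joining these corners. A pair of step functions has finite energy. Translate a minimizing sequence so that $Q$ crosses $q_K/2$ at the origin. Helly's theorem and Fatou's lemma give a limit whose energy is at most the infimum. Its limits at $\pm\infty$ must be zeros of $e$, so it joins the same corners and is a minimizer.

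For fixed $Y$, the unique pointwise optimum is $\omega'(Q)=\bar w*Y$. For fixed $Q$, it is $Y=f'(\bar w*Q)$. Both choices are admissible, so the minimizer satisfies both equations, which together are (2).

The claims on derivatives follow by differentiating $\bar w$ in (2). By (2) and its derivative, the zero sets of $Q$ and of $Q'$ are open as well as closed. They are therefore empty. ∎

### B. Fronts that move in logarithmic time

Given a bounded nondecreasing Lipschitz profile $\Phi$, a number $u>0$ and a shift $b$, define the trial front
$$
B(x,t)=\mathbb E\,\Phi\big(r(x)-b+u\log(\tau'/t)\big).
$$
If $\Phi$ is the unit step at $s$, then $B=\exp(-te^{(s+b-r)/u})$. By superposition, $B$ is completely monotone in $t$ whenever $\Phi\ge0$.

In the variable $y=r(x)-b+u\log z$, we have
$$
\langle B\rangle_z=\Phi_u(y):=\mathbb E\,\Phi(y+u\log(\tau'/\tau)),\qquad
w*\langle(w*B)^k\rangle_z=\Psi(y)+O(1/R)\ \text{ on }D, \tag{9}
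$$
where
$$
\Psi=\bar w*\mathbb E\,Y_\tau^k,\qquad Y_\tau(y)=\mathbb E_{\tau'}(\bar w*\Phi)(y+u\log(\tau'/\tau)).
$$
Indeed, within distance $2$ of $D$, the function $r$ differs from its linear approximation by $O(1/R)$ on unit scales. The error in (9) depends on $\Phi$ only through its supremum and its Lipschitz constant.

We define the residual of the trial front by
$$
\mathcal R=\frac{\Phi_u}{1-\Phi_u}-a\Psi .
$$
Its limits are $\mathcal R(\pm\infty)=U'(\Phi(\pm\infty))$.

Let $\zeta={\rm Var}(\log\tau)=\pi^2/6$. If $\Phi$ has three bounded derivatives, Taylor's formula gives, uniformly in $y$,
$$
\begin{aligned}
\Phi_u&=\Phi+\zeta u^2\Phi''+O(u^3),\\
\Psi&=\bar w*(\bar w*\Phi_u)^k+\zeta u^2\tbinom k2\,\bar w*\big[(\bar w*\Phi)^{k-2}(\bar w*\Phi')^2\big]+O(u^3).
\end{aligned}\tag{10}
$$
For the second line, expand $Y_\tau^k$ about the mean $\bar w*\Phi_u$, and use ${\rm Var}\,Y_\tau=\zeta u^2(\bar w*\Phi')^2+O(u^3)$. A moving front thus pays a cost that is *quadratic* in $u$. This is the origin of the square root in (3). The constant $\pi^2/6$ plays a similar role in the logarithmic decay laws of homogeneous mode-coupling theory [14].

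### C. A comparison principle

**Lemma 4.** *Let $F_1,F_2$ be completely monotone with values in $[0,1]$. If $\langle F_1-F_2\rangle_{z'}\le\varepsilon z'/z$ for all $z'\ge z$, with $\varepsilon\ge0$, then $\langle F_1^k-F_2^k\rangle_z\le k\varepsilon$.*

*Proof.* The function $\sum_{i<k}F_1^iF_2^{k-1-i}$ equals $\int e^{-\lambda t}\mu(d\lambda)$ for a positive measure $\mu$ of mass at most $k$. Hence
$$
\langle F_1^k-F_2^k\rangle_z=\int\frac z{z+\lambda}\,\langle F_1-F_2\rangle_{z+\lambda}\,\mu(d\lambda)\le k\varepsilon .\qquad∎
$$

**Lemma 5.** *Suppose that $0<\Phi(-\infty)<q_u$, that $q_*<\Phi(\infty)<1$, and that $\mathcal R\ge\delta>0$. If $R$ is so large that $a$ times the error in (9) is at most $\delta/4$, then $u_-\ge u$.*

*Proof.* By Lemma 2(a), choose $z_0$ with $\sup_x\varphi(x,z_0)<\Phi(\infty)$. Choose $z_1<z_0$ with $z_1(1+ak/z_0)\le\delta/4$. Consider the continuous function
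$$
\Theta(z)=\sup_x\big(\varphi(x,z)-\Phi_u(y)\big).
$$
Outside $D$ the difference is at most $-\Phi(-\infty)<0$. Taking $b$ sufficiently negative, we therefore have $\Theta<0$ on $[z_1,z_0]$.

Suppose that $\Theta$ has a zero below $z_1$, and let $z$ be the largest one. At every point of space, $\langle C-B\rangle_{z'}$ is at most $0$ for $z\le z'\le z_0$, and at most $1$ for $z'>z_0$. Lemma 4 therefore applies to $w*C$ and $w*B$, with $\varepsilon=z/z_0$. From (6) and (9), on $D$,
$$
\frac\varphi{1-\varphi}\le z+\frac{akz}{z_0}+a\Psi+\frac\delta4\le\frac{\Phi_u}{1-\Phi_u}-\frac\delta2 .
$$
This gives $\Theta(z)<0$, a contradiction.

So $\varphi\le\Phi_u(y)$ for all $z\le z_0$. It follows that $\overline s(v)\le\Phi(-\infty)<q_u$ for every $v<u$, and Lemma 2(b) concludes. ∎

**Proof of part 1.** Here $a<a_K$. Take $\Phi=Q+\varepsilon$. At $u=0$ the residual is
$$
(a_K-a)\,\bar w*P^k+\varepsilon\big[(1-Q)^{-2}-ak\,\bar w*P^{k-1}\big]+O(\varepsilon^2).
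$$
The first term is positive, and is bounded away from zero on every right half-line. The bracket is bounded and tends to $1$ at $-\infty$. The residual thus has a positive infimum for small $\varepsilon>0$, and by (10) this persists for small $u>0$.

For small $\varepsilon$ we also have $\Phi(-\infty)=\varepsilon<q_u$ and $q_*<\Phi(\infty)=q_K+\varepsilon<1$. Lemma 5 gives $u_->0$ for large $R$, and Lemma 2(d) gives $u_+<\infty$. The inequality $u_-\le u_+$ follows from the definitions. ∎

## V. The front near the two transitions

### A. Correcting the interface

The linearization of (2) is
$$
\mathcal A\chi=(1-Q)^{-2}\chi-\mathcal K\chi,\qquad \mathcal K\chi=a_Kk\,\bar w*(P^{k-1}\,\bar w*\chi).
$$
The kernel of $\mathcal K$ is symmetric, continuous, and positive exactly for $|y-y'|<2$. Differentiating (2) gives $\mathcal AQ'=0$.

**Lemma 6.** *Let $f$ be continuous with finite limits at $\pm\infty$, and suppose that $\int fQ'>0$. Then there is a smooth $\chi$, constant near each infinity, such that $\inf(\mathcal A\chi+f)>0$.*

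*Proof.* The operator $\mathcal A$ is bounded on the space of continuous functions on $[-\infty,\infty]$. By density, it suffices to find $\chi$ in that space. If there is none, the Hahn–Banach theorem gives a nonzero positive measure $\mu$ on $[-\infty,\infty]$ that annihilates the range of $\mathcal A$ and satisfies $\int f\,d\mu\le0$.

Testing with compactly supported $\chi$ shows that, on $\mathbb R$, the measure $\mu$ has a continuous integrable density $\rho$ with $\mathcal A\rho=0$. By symmetry, $\int\rho\,\mathcal A\chi=0$ for every bounded $\chi$. Since
$$
\mathcal A\chi(-\infty)=\chi(-\infty),\qquad \mathcal A\chi(\infty)=U''(q_K)\chi(\infty),
$$
the measure $\mu$ has no atoms at infinity.

Choose $c$ with $\rho(0)=cQ'(0)$, and let $n$ be either the positive or the negative part of $\rho-cQ'$. Positivity of $\mathcal K$ gives $\mathcal An\le0$. But $\int Q'\mathcal An=0$, so $\mathcal An=0$. The zero set of $n$ is then open and closed, and it contains the origin. Hence $\rho=cQ'$ with $c>0$, which contradicts $\int f\,d\mu\le0$. ∎

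### B. Near the Kauzmann temperature

Fix $c\ge0$, put $a=a_K-cu^2$, and let $u\to0$. Take $\Phi=Q+u^2\chi$, with $\chi$ smooth and constant near each infinity. Since $Q'>0$, this profile is increasing for small $u$. From (10),
$$
\mathcal R=u^2(\mathcal A\chi+f_c)+O(u^3),\qquad
f_c=\zeta\mathcal AQ''+c\,\bar w*P^k-a_K\zeta\tbinom k2\,\bar w*(P^{k-2}P'^2).
$$
Pairing with $Q'$ gives
$$
\int f_cQ'=\frac{q_K^p}p\,(c-c_*),\qquad c_*=\frac{p\,a_K\,\zeta\binom k2I}{q_K^p}. \tag{11}
$$

**The case $c>c_*$.** Lemma 6 provides $\chi$ and $\delta>0$ such that $\mathcal R\ge\delta u^2$ for small $u$. The limits of $\Phi$ are close to $0$ and $q_K$, and $U'$ is positive at both. Hence $0<\Phi(-\infty)<q_u$ and $q_*<\Phi(\infty)<1$. Lemma 5 gives $u_-\ge u$ as soon as $u$ is small and $Ru^2$ is large.

**The case $c<c_*$.** Applying Lemma 6 to $-f_c$ gives $\mathcal R\le-\delta u^2$. Now $\Phi(-\infty)<0$ and $q_u<\Phi(\infty)<q_*$. We show that $u_+\le u$ when $u$ is small and $Ru^2$ is large. The comparison needs one more step, because a trial front that takes negative values is not completely monotone.

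Choose $A$ such that
$$
a_K\zeta\tbinom k2\,\bar w*(P^{k-2}P'^2)\le\delta/4\quad\text{on }(-\infty,-A].
$$
For small $u$, the profile $\Phi$ is positive on $[-A-3,\infty)$. By Lemma 2(d), there is $r_1>0$ such that the infimum of $\varphi$ over $r\ge r_1$ and $z\ge u^3$ exceeds $\Phi(\infty)$. Choose $b$ with $\Phi_u(r_1-b)<0$. Then
$$
\Theta(z)=\sup_x\big(\Phi_u(y)-\varphi(x,z)\big)
$$
is negative on $[u^3,1]$.

Suppose that $\Theta$ has a zero below $u^3$, and let $z$ be the largest one. Then $\langle B-C\rangle_{z'}\le z'$ everywhere, for all $z'\ge z$. We claim that, on $D$,
$$
a\,w*\langle(w*C)^k\rangle_z\ge a\Psi(y)-\tfrac14\delta u^2-O(u^3+1/R). \tag{12}
$$

First let $y<-A$. Jensen's inequality and $\varphi\ge\max(\langle B\rangle_z,0)$ give
$$
\langle(w*C)^k\rangle_z\ge(w*\varphi)^k\ge(w*\langle B\rangle_z)^k-O(u^4),
$$
where we used $B\ge-O(u^2)$ and $k\ge2$. Then (12) follows from (10) and the choice of $A$.

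Next let $y\ge-A$. Let $B^+$ be the trial front built from $\max(\Phi,0)$, which is completely monotone. Within distance $2$ of $x$, and for $z'\ge z$,
$$
0\le\langle B^+-B\rangle_{z'}\le\mathbb P\big(u\log(\tau'/\tau)\le-1\big)\le e^{-1/u}.
$$
Apply Lemma 4 to $w*B^+$ and $w*C$, with $\varepsilon=z+e^{-1/u}$. Within distance $1$ of $x$ it gives
$$
\langle(w*C)^k\rangle_z\ge\langle(w*B)^k\rangle_z-k(z+2e^{-1/u}).
$$
Since $z<u^3$, eq. (12) follows from (9).

Equations (6) and (12) now give, on $D$,
$$
\frac\varphi{1-\varphi}\ge\frac{\Phi_u}{1-\Phi_u}+\frac{\delta u^2}2 .
$$
Outside $D$ we have $\Phi_u(y)-\varphi\le\Phi_u(-b)<0$. So $\Theta(z)<0$, a contradiction. Thus $\varphi\ge\Phi_u(y)$ for all $z\le1$, and $\underline s(v)\ge\Phi(\infty)>q_u$ for every $v>u$. Lemma 2(c) gives $u_+\le u$.

**Proof of parts 2 and 4.** Letting $c$ approach $c_*$ from both sides shows that $u_\pm^2\sim(a_K-a)/c_*$. Moreover $\Sigma\sim(a_K-a)q_K^p/(2p)$. Inserting (11) and $a_K=p/(2T_K^2)$ gives
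$$
\Sigma\sim\tfrac12\,a_K\,\zeta\tbinom k2\,I\,u_\pm^2=\frac{\pi^2p(p-1)(p-2)\,I}{48\,T_K^2}\,u_\pm^2 ,
$$
which is (3).

For part 4, take $c=0$ and $R=\infty$. The comparison used only a lower bound on the right side of (6), and that bound remains valid for every $a\ge a_K$. The interval $(q_u,q_*)$ only grows with $a$. Hence $u_+\le u$ for every small $u$. ∎

### C. Near the spinodal

We finally prove part 3. Here $R=\infty$, and the constants $c_i>0$ depend only on $p$ and $w$. Put $\Delta=q_*-q_u$ and $q_0=(k-1)/(2k)$.

The two roots $q_u,q_*$ merge at the nondegenerate maximum of $q^{k-1}(1-q)$. Hence $\Delta\asymp(T_{\rm MCT}-T)^{1/2}$. For small $\Delta$, the ratios of $U'(q)$ and of $q-G(q)$ to $(q-q_u)(q-q_*)$ lie between positive constants on $[q_0,q_*+\Delta]$. We must show that $u_\pm\asymp\Delta^{-1/2}$.

**Lower bound.** Take $\lambda=K\sqrt\Delta$ and $u=\varepsilon/\lambda$, with constants $K$ and $\varepsilon\le1/4$ to be fixed. Use the profile
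$$
\Phi=q_*+\Delta-\gamma,\qquad \gamma(y)=\frac{q_*+\Delta-q_0}{1+e^{\lambda y}},
$$
and write $g=q_*+\Delta-\Phi_u$.

We have $|\gamma'|\le\lambda\gamma$, $\gamma''=\lambda^2(\gamma+O(\gamma^2))$ and $\gamma'''=O(\lambda^3\gamma)$. A shift by $u\log(\tau'/\tau)$ changes $\gamma$ by at most a factor $e^{\varepsilon|\log(\tau'/\tau)|}$, whose second moment is bounded. Consequently
$$
{\rm Var}\,Y_\tau=O(\varepsilon^2g^2),\qquad \Phi_u''=-\lambda^2g+O(\lambda^2g^2).
$$
Let $\sigma_w^2$ be the variance of $\bar w$. Expanding both convolutions gives
$$
\Psi=\Phi_u^k+\sigma_w^2k\,\Phi_u^{k-1}\Phi_u''+O\big((\varepsilon^2+\lambda^2)g^2+\lambda^3g\big).
$$
Since $(\Phi_u-q_u)(\Phi_u-q_*)=2\Delta^2-3\Delta g+g^2$, we obtain
$$
\mathcal R\ge c_1(\Delta^2+g^2)-c_2\Delta g+c_3\lambda^2g-c_4\big[(\varepsilon^2+\lambda^2)g^2+\lambda^3g\big].
$$
Fix $K$ with $c_3K^2\ge2c_2$, and $\varepsilon$ with $2c_4\varepsilon^2\le c_1$. For small $\Delta$ we get $\mathcal R\ge c_1\Delta^2$. Lemma 5 gives $u_-\ge\varepsilon/(K\sqrt\Delta)$.

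**Upper bound.** By complete monotonicity, $\varphi$ is a mixture of the functions $z/(z+\nu)$ with $\nu\ge0$. Checking on each of them gives
$$
\varphi(x,z/2)\ge3\varphi(x,z)-2\varphi(x,2z).
$$
Let $\eta=\Delta/8$. By Lemma 2(a), $\varphi(\cdot,2z)\le q_*+\eta/2$ for all small $z$.

Suppose that $\varphi(\cdot,z)\ge q_*-\eta$ at depths greater than some $X\ge0$. Then $f=(q_*-\varphi(\cdot,z/2))^+$ is at most $4\eta$ there. For $0\le s\le\Delta/2$ we have $G(q_*-s)\ge q_*-(1-c_5\Delta)s$. So (7) gives
$$
f\le(1-c_5\Delta)\,w*w*f\quad\text{for }r>X+2 .
$$

Now put $\lambda^2=c_5\Delta$. Since $\bar w$ is even and supported in $[-1,1]$, we have $w*w*e^{-\lambda r}\le e^{\lambda^2}e^{-\lambda r}$. The function $f-4\eta e^{-\lambda(r-X-2)}$ therefore obeys the same inequality as $f$, and it is nonpositive for $X<r\le X+2$. The supremum of its positive part over $r>X$ is at most $1-c_5\Delta$ times itself, so it is zero.

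Hence $\varphi(\cdot,z/2)\ge q_*-\eta$ at depths greater than $X+2+\lambda^{-1}\log4$. Lemma 2(d) starts the induction at some small $z$, and Lemma 2(c) gives $u_+\le(2+\lambda^{-1}\log4)/\log2$. This completes the proof of the Theorem. ∎

## VI. Discussion

In the spherical Kac model, the analogy of [1] extends to surfaces. The superheated state is destroyed from its boundary at every temperature between $T_K$ and $T_{\rm MCT}$. The kinetics, however, is not that of an ordinary solid, because this melting process is also a stationary one.

**Growth without pinning.** In [1], the slow growth of nuclei is attributed to the pinning of interfaces by disorder. Equation (1) has no spatial disorder left in it, and yet the molten volume around a large cavity is only of order $(\log t)^d$. Logarithmic growth on the Nishimori line is therefore not, by itself, evidence of pinning.

**A singularity without activation.** Taking $N\to\infty$ first removes activated processes. The relaxation time still grows exponentially with depth, at a rate that diverges as $(T-T_K)^{-1/2}$. The configurational entropy, a static quantity, can thus be read from a mode-coupling equation through (3). This is a law for relaxation near a surface, and it does not imply a Vogel–Fulcher law in the bulk.

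**The dynamical length.** Near the spinodal, each doubling of the time advances the front by a distance of order $(T_{\rm MCT}-T)^{-1/4}$. This is the scaling of the dynamical length found in [6,7], which here acquires a direct kinetic meaning.

**What remains open.** We have not shown that $u_-=u_+$ at a fixed temperature, only that their ratio tends to one as $T\downarrow T_K$. The proofs use the closed equation (1), so they do not cover the Ising models of [1]. Nor do they cover times growing with $N$, at which bulk nucleation should compete with the front. We expect a logarithmic front in the diluted Ising model as well. It could be tested cheaply, since on the Nishimori line the ordered configuration is already an equilibrium one.
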